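# Approximating the Maximizers of Multi-Information

Claude

*Autonomous unpublished manuscript*

Consider $N\ge2$ units with $n\ge2$ states each. We ask how close an exponential family of dimension $d$ can come to all global maximizers of their multi-information. Our main result is that the least possible worst-case Kullback–Leibler distance, divided by the maximal multi-information $(N-1)\ln n$, differs from $\max\{1-\frac d{2n},0\}$ by at most $4/\ln n$, for all $N$ and $d$.

We also show how far the two dimension bounds of Ay and Knauf for equal units can be lowered. The least dimension of a family whose closure contains all global maximizers lies between $2n-2(2eNn)^{1/N}$ and $2n-1$. If only external fields and pair-interactions with one fixed unit are allowed, it is $(1+o(1))N(n-1)$ as $N+n\to\infty$.

*Keywords:* Multi-information, exponential family, relative entropy, pair-interaction, van Kampen obstruction, chessboard complex.

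## 1. Introduction

The question of this article can already be seen for two units with the configuration set $\{1,\dots,n\}$. Their joint configurations form an $n\times n$ board. The mutual information has the maximal value $\ln n$, and its $n!$ maximizers are the uniform distributions on the graphs of permutations.

Suppose that we want to approximate all these distributions within one exponential family. With no parameter at all we can take the center of the simplex, which has Kullback–Leibler distance $\ln n$ from each maximizer. Now spend two parameters on one row of the board. The first moves a narrow Gaussian peak along the row, and the second keeps the total weight of the row at $1/n$. As the peak becomes narrower, the distance drops by $(\ln n)/n$. Treating $k$ rows in this way, we approach the distance
$$\Big(1-\frac d{2n}\Big)\ln n\qquad\text{with } d=2k \text{ parameters.}$$

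This procedure looks wasteful. It resolves some rows completely, ignores the others, and never uses a parameter for several rows at once. We prove that it is nevertheless optimal among *all* exponential families, up to an additive constant. For $N$ equal units the same holds with $(N-1)\ln n$ in place of $\ln n$, up to a constant per unit.

The problem comes from the work of Ay and Knauf [AK], which was motivated by infomax principles for neural networks. They constructed two exponential families whose closures contain all global maximizers of the multi-information. One has a dimension independent of the number of units. The other consists of pair-interactions along a star. For both problems we give lower bounds that determine the optimal dimension asymptotically.

## 2. Notation

We write $[k]:=\{1,\dots,k\}$ and $x_+:=\max\{x,0\}$. For a real function $f$ on a finite set $\Omega$, let $\exp(f)$ be the probability distribution proportional to $e^{f}$. An *exponential family* is a set
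$$\mathcal E=\exp(h+\mathcal T),$$
where $h\in\mathbb R^\Omega$ and $\mathcal T\subseteq\mathbb R^\Omega$ is a linear space. We always include the constant functions in $\mathcal T$. Then $\dim\mathcal T=\dim\mathcal E+1$, and $\ln q\in h+\mathcal T$ for all $q\in\mathcal E$. The closure of $\mathcal E$ is denoted by $\overline{\mathcal E}$. The distance of a distribution $p$ from $\mathcal E$ is
$$D_{\mathcal E}(p):=\inf_{q\in\mathcal E}D(p\,\|\,q),\qquad D(p\,\|\,q):=\sum_{\omega\in\operatorname{supp}p}p(\omega)\ln\frac{p(\omega)}{q(\omega)} .$$

If $\Omega=[n]^N$ and $A\subseteq[N]$, then $\mathcal I_A$ is the space of functions that depend only on the coordinates in $A$. The elements of $\mathcal I_{\{l\}}$ are called *external fields*.

## 3. Low-Dimensional Exponential Families and the Maximizers of Multi-Information

Let $N,n\ge2$ and $\Omega=[n]^N$. The *multi-information* of a distribution $p$ on $\Omega$ is
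$$I_p=\sum_{l=1}^NH_p(X_l)-H_p(X_1,\dots,X_N).$$
We use the following description of its maximizers.

**Corollary 4.10 of [AK].** *The maximal multi-information is $I_{\max}:=(N-1)\ln n$. The set $\mathcal M$ of global maximizers consists of the uniform distributions on the $(n!)^{N-1}$ sets*
$$\big\{(\pi_1(i),\dots,\pi_{N-1}(i),i)\;:\;i\in[n]\big\},\tag{3.1}$$
*where $\pi_1,\dots,\pi_{N-1}$ are permutations of $[n]$.*

We study three quantities:
$$\begin{aligned}
\Delta(d)&:=\inf_{\dim\mathcal E\le d}\ \max_{p\in\mathcal M}D_{\mathcal E}(p),\\
d_{\min}&:=\min\{\dim\mathcal E:\ \mathcal M\subseteq\overline{\mathcal E}\},\\
d_{\rm star}&:=\min\Big\{\dim\mathcal E:\ \mathcal M\subseteq\overline{\mathcal E},\ \ \mathcal E\subseteq\exp\Big(\sum_{l<N}\mathcal I_{\{l,N\}}\Big)\Big\}.
\end{aligned}$$
Theorem 4.11 of [AK] and the family constructed for Theorem 5.1 of [AK] give, respectively,
$$d_{\min}\le\frac{n^2+3n}2,\qquad d_{\rm star}\le(N-1)(n-1)^2.\tag{3.2}$$
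The cyclic polytope argument of Matúš and Ay [MA] captures all distributions with at most $n$ support points in dimension $2n$, so in fact $d_{\min}\le2n$. Further sufficiency results are due to Kahle [Ka], for distributions with small support, and to Merkh and Montúfar [MM], for other sets of interacting pairs.

Classical polytope theory yields some lower bounds for $d_{\min}$. Counting faces with the Upper Bound Theorem [Mc] gives $2n-O(n/\ln n)$. The van Kampen–Flores theorem (see [Ma]) gives $2n-2$ once $N\ge2n-1$. These arguments concern exact containment and do not bound distances.

The closest earlier work on distances is that of Rauh [Ra], who asked for families that approximate *all* distributions on $\Omega$. He showed that the optimal distance is $\ln(|\Omega|/(d+1))$ when $d+1$ divides $|\Omega|$. For the set $\mathcal M$ the dependence on $d$ is quite different.

**Informal Version of Theorem 5.1:** *For equal units with many states, an exponential family of dimension $d\le 2n$ can remove the fraction $d/2n$ of the distance between the uniform distribution and the maximizers, and asymptotically no more. This remains true if we only ask for a fixed positive proportion of the maximizers.*

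The precise statements are in Section 5. They rest on properties of the sets (3.1), which we develop in Section 4. All proofs are collected in Section 6.

## 4. The Structure of Separated Sets of Transversals

### 4.1 General Structure

Let $Y=Y_1\uplus\dots\uplus Y_k$ be a finite set, partitioned into nonempty *rows*. A *transversal* is a tuple $\sigma\in Y_1\times\dots\times Y_k$. We also regard it as a subset of $Y$, and write $p_\sigma$ for the uniform distribution on it. For a set $\mathcal G$ of transversals and $J\subseteq[k]$ we put $\mathcal G_J:=\{(\sigma_i)_{i\in J}:\sigma\in\mathcal G\}$.

A linear space $L\subseteq\mathbb R^Y$ *separates* $\mathcal G$ if, for all $\sigma,\tau\in\mathcal G$, some $f\in L$ is positive on $\sigma\setminus\tau$ and negative on $\tau\setminus\sigma$.

Let $\mathbb K$ be a field of rational functions over $\mathbb F_2$ whose indeterminates include a separate $t_y$ for each $y\in Y$. A *stress* on $\mathcal G$ is a function $w:Y_1\times\dots\times Y_k\to\mathbb K$ that vanishes outside $\mathcal G$ and satisfies
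$$\sum_{\sigma_i\in Y_i}w(\sigma)=0,\qquad\sum_{\sigma_i\in Y_i}t_{\sigma_i}w(\sigma)=0\tag{4.1}$$
for every $i$ and every choice of the other coordinates.

**Example 4.1.** A single row $\{a,b,c\}$ carries the stress $(t_b+t_c,\ t_a+t_c,\ t_a+t_b)$. The product of stresses on disjoint sets of rows is again a stress. Thus the nine edges of the graph $K_{3,3}$ carry a nonzero stress.

**Lemma 4.2.** *Let $Y$ have $k\ge1$ rows, and let $\mathcal G$ carry a nonzero stress.*

1. *If $L$ separates $\mathcal G$, then $\dim L\ge2k$.*
2. *If for every $\sigma\in\mathcal G$ some function in $L$ is zero on $\sigma$ and positive on $Y\setminus\sigma$, then $\dim L\ge2k+1$.*

**Remark 4.3.** We claim no novelty for the principle behind this lemma. It is a linear form of van Kampen's obstruction [vK]. The stresses are a characteristic two analogue of those of Kalai, Nevo and Novik [KNN], and the nonvanishing step uses the anisotropy idea of Papadakis and Petrotou [PP]. Section 8 of [LR] combines anisotropy with the van Kampen class to bound face numbers of complexes. We give a direct proof of the version needed here.

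The lemma limits the size of a separated set, much as the Sauer–Shelah lemma limits the size of a set system.

**Lemma 4.4.** *Let $Y$ have $n$ rows, and let $0\le k\le n$. If $\mathcal G$ is separated by a space of dimension at most $2k+1$, then*
$$|\mathcal G|\le2^{n-k}\sum_{|J|=k}|\mathcal G_J| .$$

A distribution at a large distance from $p_\sigma$ need not single out the points of $\sigma$. It does so with a controlled probability, however, when it is compared with random thresholds. This turns Lemma 4.4 into an inequality for distances.

**Theorem 4.5.** *Let $Y$ have $n$ rows, and let $0\le k\le n$. For every exponential family $\mathcal E$ on $Y$ with $\dim\mathcal E\le2k$, and every set $\mathcal H$ of transversals,*
$$\sum_{\sigma\in\mathcal H}e^{-nD_{\mathcal E}(p_\sigma)}\ \le\ e^n\,2^{n-k}\sum_{|J|=k}|\mathcal H_J| .$$

### 4.2 The Case of $N$ Equal Units

We divide $\Omega=[n]^N$ into the rows $Y_i:=\{\omega:\omega_N=i\}$. The sets (3.1) are then transversals, and we denote their collection by $\mathcal S$. For $N=2$ they are the facets of the chessboard complex.

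There is no nonzero stress on $\mathcal S$, because any $n-1$ points of a member determine the last one. The next theorem shows that few rows have to be discarded to obtain one. Put
$$c_N:=\frac{2N^N}{(N-1)^{N-1}},\qquad u:=\big\lceil(c_Nn)^{1/N}\big\rceil .\tag{4.2}$$
Note that $c_2=8$, $c_N<2eN$ and $u\ge2$.

**Theorem 4.6.** *If $u\le n$, then $\mathcal S_{[n+1-u]}$ carries a nonzero stress.*

## 5. Dimension Requirements for the Approximation of the Maximizers

We now state the main result.

**Theorem 5.1.** *Consider $N\ge2$ units with $n\ge2$ states each. For every integer $d\ge0$,*
$$\Big|\,\Delta(d)-\Big(1-\frac d{2n}\Big)_+(N-1)\ln n\,\Big|\ \le\ 4(N-1).\tag{5.1}$$
*More precisely, let $d\le2n$ and $s:=n-\lceil d/2\rceil$.*

1. *We have*
$$\frac{N-1}n\ln s!-\ln(3e)\ \le\ \Delta(d)\ \le\ \Big(1-\frac{\lfloor d/2\rfloor}n\Big)(N-1)\ln n,$$
*and $\Delta(d)=0$ if $d\ge2n-2$.*
2. *If $\dim\mathcal E\le d$ and $\gamma>0$, then the proportion of $p\in\mathcal M$ with*
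$$D_{\mathcal E}(p)\le\frac{N-1}n\ln s!-\ln(3e)-\gamma$$
*is at most $e^{-\gamma n}$.*

The lower bounds allow interactions of any order, any reference function $h$, and parameters of any size. The families that give the upper bounds have nonconstant $h$. The infimum defining $\Delta(d)$ need not be attained, so exact containment is a separate question.

**Theorem 5.2.** *For $N\ge2$ units with $n\ge2$ states each, and with $u$ as in (4.2),*
$$2n-2(c_Nn)^{1/N}\ <\ 2(n+1-u)\ \le\ d_{\min}\ \le\ 2n-1 .$$
*In particular, $d_{\min}\in\{2n-2,\,2n-1\}$ whenever $2^N\ge2eNn$.*

The content of this theorem is the lower bound. The upper bound is a small variation of the squared-distance construction in [AK].

Finally, we restrict the interactions. Every unit in a set of mutually non-interacting units then costs about $n$ dimensions.

**Theorem 5.3.** *Consider $N\ge2$ units with $n\ge2$ states each. Let $\boldsymbol A$ be a nonempty set of subsets of $[N]$, and let $B\subsetneq[N]$ be a set of $r\ge1$ units with $|A\cap B|\le1$ for all $A\in\boldsymbol A$. If $\mathcal E\subseteq\exp(\sum_{A\in\boldsymbol A}\mathcal I_A)$ and $\mathcal M\subseteq\overline{\mathcal E}$, then*
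$$\dim\mathcal E\ \ge\ \max\big\{r(n-1),\ (r+1)(n-\sqrt{8n})\big\}.$$
*For the star,*
$$\max\big\{(N-1)(n-1),\ N(n-\sqrt{8n})\big\}\ \le\ d_{\rm star}\ \le\ N(n-1)+1 .$$

Thus $d_{\rm star}/(N(n-1))\to1$ as $N+n\to\infty$. In the second bound of (3.2), the linear growth in $N$ is necessary and the quadratic growth in $n$ is not. Our upper bound uses external fields. The lower bounds apply with or without them.

**Examples 5.4.**

**(1) The Case of Two Equal Units.** Here $\Delta(d)$ is within $4$ of $(1-\frac d{2n})_+\ln n$, as announced in the introduction. The $n!$ maximizers of the mutual information lie in the closure of a family only if its dimension exceeds $2n-2\sqrt{8n}$.

**(2) The Case of Many Units.** For fixed $n$, the distance $\Delta(2n-4)$ grows linearly in $N$, whereas $\Delta(2n-2)=0$. For $n=1000$ and $N\ge17$ we have $d_{\min}\in\{1998,1999\}$. The first bound of (3.2) is $501500$ in this case.

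**(3) The Case of Binary Units.** For $n=2$, Theorem 5.3 and (3.2) give $d_{\rm star}=N-1$. So the family of Ay and Knauf is exactly optimal on its interaction graph.

**(4) The Case of Sparse Networks.** Suppose that the graph of interacting pairs has average degree at most $\delta$, where $\delta\ge1$. By Turán's theorem we may take $r=\lceil N/(\delta+1)\rceil$, so $\dim\mathcal E\ge(n-1)N/(\delta+1)$. A dimension independent of $N$ is therefore possible only if a positive proportion of all pairs interact.

We do not determine the exact value of $d_{\min}$ in general, nor the exact growth rate of $\Delta(d)$ in $N$ for fixed $n$ and $d$.

## 6. Proofs

**Proof of Lemma 4.2.**
Let $w\ne0$ be a stress on $\mathcal G$. By (4.1), every row has at least two points. For transversals $\sigma,\tau$ put
$$z(\sigma,\tau):=w(\sigma)\,w(\tau)\prod_{i=1}^k(t_{\sigma_i}+t_{\tau_i}).$$
This function is symmetric, and it vanishes unless $\sigma$ and $\tau$ are disjoint members of $\mathcal G$. By (4.1),
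$$\sum_{\sigma_i\in Y_i}z(\sigma,\tau)=0\tag{6.1}$$
whenever $\tau$ and the other coordinates of $\sigma$ are fixed.

Given a map $a:Y\to\mathbb R^{2k-1}$, we say that two disjoint transversals *cross* if
$$\sum_i\lambda_i\,a(\sigma_i)=\sum_i\mu_i\,a(\tau_i)\tag{6.2}$$
with nonnegative coefficients that are not all zero. Call $a$ *generic* if any $2k-1$ of the vectors $a(y)$ have nonzero determinant. For generic $a$, let $\nu(a)\in\mathbb K$ be the sum of $z(\sigma,\tau)$ over the unordered crossing pairs.

*Step 1: $\nu(a)$ does not depend on $a$.* The determinants in question are pairwise non-proportional irreducible polynomials. So two generic maps can be joined by a path along which these determinants vanish only finitely often, one at a time, and with a change of sign. Consider a time at which the determinant of a $(2k-1)$-set $W$ vanishes.

For disjoint $\sigma,\tau$, the $2k$ vectors $a(\sigma_i),-a(\tau_i)$ satisfy a linear relation that is unique up to a factor. Up to fixed signs, its coefficients are the determinants of the $(2k-1)$-subsets. For a generic map, the pair crosses if and only if all coefficients have the same sign. Hence only pairs with $W\subset\sigma\cup\tau$ can change their status.

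If such pairs exist, then $W$ has one point in some row $Y_i$ and two points in each other row. Name the members of the pair so that $\tau\subseteq W$. Then $\sigma=(W\setminus\tau)\cup\{\sigma_i\}$, where $\sigma_i\in Y_i\setminus\{\tau_i\}$ is arbitrary.

Only the coefficient of $a(\sigma_i)$ changes sign. So the status changes if and only if the other $2k-1$ coefficients have a common sign. At the critical time, these are the coefficients of the unique relation among the signed vectors of $W$, which does not involve $\sigma_i$. For given $\tau$, the status therefore changes either for all choices of $\sigma_i$ or for none. By (6.1), and since $\mathbb K$ has characteristic two, $\nu$ does not change.

*Step 2: $\nu\ne0$.* Order $Y$ linearly so that the rows are intervals. Choose real numbers $\xi_y$ that increase strictly with $y$, and put $a(y):=(1,\xi_y,\dots,\xi_y^{2k-2})$. This map is generic, and the relation among any $2k$ of its vectors has alternating signs. So a pair crosses if and only if, after suitable naming, $\sigma_i<\tau_i$ for all $i$.

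In characteristic two, $t_{\min(x,y)}+t_y$ equals $t_x+t_y$ if $x<y$, and equals $0$ otherwise. Therefore
$$\nu=\sum_{\sigma,\tau}w(\sigma)w(\tau)\prod_i\big(t_{\min(\sigma_i,\tau_i)}+t_{\tau_i}\big),$$
where the sum runs over all ordered pairs of transversals.

Expand the product. A term that uses the second summand of the $i$-th factor depends on $\sigma_i$ only through $w(\sigma)$. By (4.1) it disappears on summation over $\sigma_i$. The remaining term is symmetric in $\sigma$ and $\tau$, so its off-diagonal contributions cancel. This leaves
$$\nu=\sum_\sigma w(\sigma)^2\prod_it_{\sigma_i}.$$
After clearing denominators, each $w(\sigma)^2$ is a polynomial with even exponents only. In every monomial of the summand for $\sigma$, the indeterminates with odd exponent are then exactly the $t_y$ with $y\in\sigma$. Different summands cannot cancel, and so $\nu\ne0$.

*Step 3: conclusion.* By Steps 1 and 2, every generic $a$ has a crossing pair in $\mathcal G$. Normalizing the coefficients in (6.2) and passing to a limit extends this to every $a$.

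Suppose that $L$ is spanned by $f_1,\dots,f_{2k-1}$, and take $a=(f_1,\dots,f_{2k-1})$. For a crossing pair we get $\sum\lambda_if(\sigma_i)=\sum\mu_if(\tau_i)$ for all $f\in L$. No $f\in L$ can then be positive on $\sigma$ and negative on $\tau$. This proves (1).

For (2), scale the given functions $f_\sigma$ so that $\sum_yf_\sigma(y)=1$. The differences $f_\tau-f_\sigma$ show that the proper subspace $\{f\in L:\sum_yf(y)=0\}$ separates $\mathcal G$. Now apply (1). $\Box$

**Proof of Lemma 4.4.**
We follow the degree reduction proof of the Sauer–Shelah lemma [Sm]. Consider products $\prod_i\psi_i(\sigma_i)$ with $\psi_i:Y_i\to\mathbb K$. Call a factor *simple* if it is $y\mapsto1$ or $y\mapsto t_y$.

Let $|J|=k+1$. The restriction of the separating space to the rows in $J$ separates $\mathcal G_J$, and its dimension is less than $2(k+1)$. By Lemma 4.2, $\mathcal G_J$ carries no nonzero stress. The equations (4.1) say exactly that $w$ is orthogonal to all products over $J$ with at least one simple factor. These products therefore span $\mathbb K^{\mathcal G_J}$.

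The products over all $n$ rows span $\mathbb K^{\mathcal G}$. If such a product has more than $k$ non-simple factors, choose $k+1$ of them and rewrite their product by the preceding paragraph. On $\mathcal G$, the result is a linear combination of products with fewer non-simple factors. By iteration, $\mathbb K^{\mathcal G}$ is spanned by the functions
$$\psi\big((\sigma_i)_{i\in J}\big)\prod_{i\notin J}t_{\sigma_i}^{\varepsilon_i}\qquad\big(|J|=k,\ \ \psi\in\mathbb K^{\mathcal G_J},\ \ \varepsilon_i\in\{0,1\}\big).$$
Comparing dimensions proves the lemma. $\Box$

**Proof of Theorem 4.5.**
Let $\mathcal E=\exp(h+\mathcal T)$, and choose any $q_\sigma\in\mathcal E$ for each $\sigma\in\mathcal H$. We use logistic noise, as in perturbation methods for sampling [PY], with one realization of the noise serving all $\sigma$.

Let $\eta_y$, $y\in Y$, be independent positive random variables with $\Pr(\eta_y<x)=x/(1+x)$ for $x>0$. Define the random set
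$$\mathcal G:=\big\{\sigma\in\mathcal H\ :\ \{y\in Y:nq_\sigma(y)>\eta_y\}=\sigma\big\}.$$
Since $1+x\le e^x$, we have
$$\Pr(\sigma\in\mathcal G)=\frac{\prod_{y\in\sigma}nq_\sigma(y)}{\prod_{y\in Y}(1+nq_\sigma(y))}\ \ge\ e^{-nD(p_\sigma\|q_\sigma)}\,e^{-n}.\tag{6.3}$$

Let $\sigma,\tau\in\mathcal G$. For $y\in\sigma\setminus\tau$ we have $nq_\sigma(y)>\eta_y\ge nq_\tau(y)$, and symmetrically for $y\in\tau\setminus\sigma$. So $\ln q_\sigma-\ln q_\tau\in\mathcal T$ is positive on $\sigma\setminus\tau$ and negative on $\tau\setminus\sigma$. Thus $\mathcal T$ separates $\mathcal G$.

As $\dim\mathcal T\le2k+1$, Lemma 4.4 gives $|\mathcal G|\le2^{n-k}\sum_{|J|=k}|\mathcal H_J|$ for every realization. Taking expectations and using (6.3), we obtain
$$\sum_{\sigma\in\mathcal H}e^{-nD(p_\sigma\|q_\sigma)}\le e^n2^{n-k}\sum_{|J|=k}|\mathcal H_J| .$$
Now take the supremum over the choices of the $q_\sigma$. $\Box$

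**Proof of Theorem 4.6.**
For a vector $m=(m_1,\dots,m_{N-1})$ of positive integers, take $k$ rows, each a copy of the box $[m_1]\times\dots\times[m_{N-1}]$. Let $\mathcal S(k,m)$ consist of the transversals any two points of which differ in every coordinate. Let $b_k(m)$ be the dimension of its space of stresses, and put $b_0(m):=1$. This dimension is not affected by renaming indeterminates, by adding unused indeterminates, or by adding unused points to the rows.

We write $\Pi(m):=\prod_jm_j$ and $\mathbf 1:=(1,\dots,1)$, and denote the unit vectors by $\mathbf e_j$. Note that $\mathcal S_{[k]}=\mathcal S(k,n\mathbf 1)$. We first prove two inequalities, for vectors $m$ with all entries at least $2$.

*Adding a row.* For $k\ge0$,
$$b_{k+1}(m)\ \ge\ \Pi(m)\,b_k(m-\mathbf 1)-2b_k(m).\tag{6.4}$$
Indeed, a function on $\mathcal S(k+1,m)$ that satisfies (4.1) for the first $k$ rows is a family $(w_y)$ indexed by the points of the last row. Here $w_y$ is an arbitrary stress on the transversals that avoid all coordinates of $y$, and these form a copy of $\mathcal S(k,m-\mathbf 1)$. The equations for the last row are $\sum_yw_y=0$ and $\sum_yt_yw_y=0$. Both sums are stresses on $\mathcal S(k,m)$, so these equations impose at most $2b_k(m)$ conditions.

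*Deleting a state.* For $k\ge1$,
$$b_k(m-\mathbf e_j)\ \ge\ b_k(m)-k\,\frac{\Pi(m)}{m_j}\,b_{k-1}(m-\mathbf 1).\tag{6.5}$$
Indeed, the rows contain altogether $k\Pi(m)/m_j$ points with $j$-th coordinate $m_j$. Restricting a stress to the transversals through one such point gives a stress on a copy of $\mathcal S(k-1,m-\mathbf 1)$. If all these restrictions vanish, we have a stress on $\mathcal S(k,m-\mathbf e_j)$.

*The induction.* Put $c:=(1-\frac u{Nn})^{-1}$. We claim that
$$c\,b_k(m)\ \ge\ \Pi(m)\,b_{k-1}(m-\mathbf 1)\qquad\text{if }1\le k\le n+1-u\text{ and }\min_jm_j\ge k+u-1.\tag{6.6}$$
Let $0\le k\le n-u$, and assume (6.6) for this $k$ if $k\ge1$. Then (6.5) gives
$$m_j\,b_k(m-\mathbf e_j)\ \ge\ (m_j-ck)\,b_k(m)\tag{6.7}$$
whenever all entries of $m$ are at least $k+u-1$ and $m_j\ge k+u$. For $k=0$ this inequality is trivial.

Now let all entries of $m$ be at least $k+u$. Since
$$(c-1)k\le\frac{u(n-u)}{Nn-u}\le\frac uN,$$
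we have $m_j-ck\ge u(1-\frac1N)>0$. We lower the entries of $m$ one after another and apply (6.7) each time. This yields
$$\Pi(m)\,b_k(m-\mathbf 1)\ \ge\ \Big(u\big(1-\tfrac1N\big)\Big)^{N-1}b_k(m)\ \ge\ \frac{2Nn}u\,b_k(m),$$
where the last step uses $u^N\ge c_Nn$. Inserting this into (6.4) gives
$$b_{k+1}(m)\ge\Big(1-\frac u{Nn}\Big)\Pi(m)\,b_k(m-\mathbf 1),$$
which is (6.6) for $k+1$.

Finally, iterating (6.6) down to $b_0=1$ shows that $b_{n+1-u}(n\mathbf 1)>0$. $\Box$

**Proof of Theorem 5.1.**

*Lower bounds.* Let $\dim\mathcal E\le d\le2n$, and put $k:=\lceil d/2\rceil=n-s$. For $|J|=k$ we have $|\mathcal S_J|=(n!/s!)^{N-1}$. Since $\binom nk2^{n-k}\le3^n$, Theorem 4.5 gives
$$\frac1{|\mathcal M|}\sum_{p\in\mathcal M}e^{-nD_{\mathcal E}(p)}\ \le\ \frac{(3e)^n}{(s!)^{N-1}} .$$
Some term is at most the average, which proves the lower bound in (1). Markov's inequality proves (2).

*Upper bounds.* Put
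$$\phi(\omega):=\sum_{l<N}n^{l-1}\Big(\omega_l-\frac{n+1}2\Big).$$
This function is injective on each row, and its sum over any $\sigma\in\mathcal S$ is zero. For $\sigma\in\mathcal S$, let $g_\sigma\in\mathcal I_{\{N\}}$ take the value $\phi(\sigma_i)$ on the row $Y_i$. Then $(\phi-g_\sigma)^2$ vanishes exactly on $\sigma$.

Let $k:=\lfloor d/2\rfloor\le n-1$, and let $\chi_i$ be the indicator function of $Y_i$. For $\beta>0$ consider the family with
$$h=-\beta\sum_{i\le k}\chi_i\phi^2,\qquad\mathcal T=\operatorname{span}\{1,\ \chi_i,\ \chi_i\phi\ :\ i\le k\}.$$
Its dimension is at most $2k$. For each $\sigma\in\mathcal S$ it contains the distribution $q$ that gives mass $1/n$ to every row, is proportional to $e^{-\beta(\phi-g_\sigma)^2}$ on each of the first $k$ rows, and is constant on the remaining rows. As $\beta\to\infty$,
$$D(p_\sigma\|q)\to\frac{n-k}n\ln n^{N-1}.$$
Since $\mathcal S$ is finite, this proves the upper bound in (1) for $d<2n$.

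Next let $\widetilde{\mathcal I}_{\{N\}}$ be the $(n-1)$-dimensional space of functions in $\mathcal I_{\{N\}}$ with sum zero. It contains every $g_\sigma$. The space $\mathcal T_0:=\mathcal I_{\{N\}}+\phi\,\widetilde{\mathcal I}_{\{N\}}$ has dimension at most $2n-1$, and
$$\exp\big(-\beta(\phi-g_\sigma)^2\big)\in\exp(-\beta\phi^2+\mathcal T_0).\tag{6.8}$$
The distribution on the left tends to $p_\sigma$ as $\beta\to\infty$, and its distance from $p_\sigma$ tends to zero. Hence $\Delta(d)=0$ for all $d\ge2n-2$. This completes (1).

*The estimate (5.1).* Only $d\le2n$ remains to be considered. From $n^s/s!\le e^n$ we get $\ln s!\ge s\ln n-n$. Both $s/n$ and $1-\lfloor d/2\rfloor/n$ are within $\frac1{2n}$ of $1-\frac d{2n}$. By (1), the left side of (5.1) is therefore at most
$$(N-1)\Big(1+\frac{\ln n}{2n}\Big)+\ln(3e)\ <\ 4(N-1).\qquad\Box$$

The remaining proofs use a standard fact about closures.

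**Lemma 6.1.** *If $p$ lies in the closure of $\exp(h+\mathcal T)$, then some $f\in\mathcal T$ is zero on $S:=\operatorname{supp}p$ and positive elsewhere.*

**Proof.** Take $q_m\to p$ in the family, and put $f_m:=\ln q_m-h\in\mathcal T$. These functions stay bounded on $S$ and tend to $-\infty$ elsewhere. Let $R$ be a linear right inverse of the restriction map $\mathcal T\to\mathcal T|_S$. Then $R(f_m|_S)$ stays bounded, so $f:=R(f_m|_S)-f_m$ has the required properties for large $m$. $\Box$

**Proof of Theorem 5.2.**
By (6.8), the closure of $\exp(\mathbb R\phi^2+\mathcal T_0)$ contains $\mathcal M$. This family has dimension at most $2n-1$.

For the lower bound we may assume that $k:=n+1-u\ge1$. Let $\mathcal M\subseteq\overline{\mathcal E}$ with $\mathcal E=\exp(h+\mathcal T)$, and let $L$ be the restriction of $\mathcal T$ to the first $k$ rows. By Theorem 4.6 and Lemma 6.1, the hypotheses of Lemma 4.2 (2) hold for $\mathcal S_{[k]}$. Hence
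$$\dim\mathcal E+1\ge\dim L\ge2k+1 .$$
The strict inequality in the theorem follows from $u<(c_Nn)^{1/N}+1$. If $2^N\ge2eNn$, then $u=2$. $\Box$

**Proof of Theorem 5.3.**
Let $\mathcal E=\exp(h+\mathcal T)$ have dimension $d$. Then $\mathcal T\subseteq\sum_{A\in\boldsymbol A}\mathcal I_A$. Since $\mathcal M$ is invariant under permutations of the units, we may assume $B=[r]$.

Fix $k\in[n-1]$. By the hypothesis on $B$, every $f\in\mathcal T$ has a representation
$$f(x_1,\dots,x_r,i,\dots,i)=\sum_{l=1}^rf_{il}(x_l)\qquad(i\in[k],\ x\in[n]^r).\tag{6.9}$$
It is unique up to adding constants $c_{il}$ to the $f_{il}$, with $\sum_lc_{il}=0$ for each $i$.

As in the Cayley trick for Minkowski sums, we regard the family $(f_{il})$ as one function on a set with $kr$ rows $Y_{il}$, each a copy of $[n]$. Let $L$ be the space of all representations of all $f\in\mathcal T$. Then
$$\dim L\le d+1+k(r-1).\tag{6.10}$$

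Let $\mathcal G$ consist of the transversals $(\sigma_{il})$ for which $i\mapsto\sigma_{il}$ is injective for every $l$. Given $\sigma\in\mathcal G$, extend these injections to permutations $\pi_1,\dots,\pi_r$, and let the remaining permutations in (3.1) be the identity. Let $f$ be the function that Lemma 6.1 provides for the resulting maximizer.

For every $i$ we have $\sum_lf_{il}(\sigma_{il})=0$, so we can choose the constants such that all $f_{il}(\sigma_{il})$ vanish. Varying one coordinate in (6.9) shows that $f_{il}$ is positive at all other points. Thus $L$ contains a function that is zero on $\sigma$ and positive elsewhere.

*The bound $(r+1)(n-\sqrt{8n})$.* Take $k:=n+1-\lceil\sqrt{8n}\,\rceil>n-\sqrt{8n}$. We may assume $k\ge1$. The set $\mathcal G$ is a product of $r$ copies of the set in Theorem 4.6 for two units, so it carries a nonzero stress. Lemma 4.2 (2) gives $\dim L\ge2kr+1$. With (6.10) we obtain $d\ge k(r+1)$.

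*The bound $r(n-1)$.* Take $k:=n-1$. For $y\in Y_{il}$, let $C_y\subseteq\mathcal T/\mathbb R\cong\mathbb R^d$ be the set of classes of those $f$ for which $y$ is the only minimum point of $f_{il}$. These sets are open and convex, and sets from the same row are disjoint. Their nerve therefore has dimension at most $kr-1$. By the construction above, it contains every $\sigma\in\mathcal G$ as a simplex.

If one point is removed from a member of $\mathcal G$, the rest lies in exactly two members of $\mathcal G$. So the sum of all members is a nonzero cycle modulo $2$ of top dimension. By the nerve theorem [Bj], a finite union of open convex sets is homotopy equivalent to its nerve. Hence $\bigcup_yC_y$ has nonzero reduced homology modulo $2$ in degree $kr-1$. An open subset of $\mathbb R^d$ has no reduced homology in degrees at least $d$. It follows that $d\ge kr$.

*The star.* The lower bound is the case $B=[N-1]$. For the upper bound put $\phi_l(\omega):=\omega_l-\frac{n+1}2$ and
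$$\mathcal T:=\mathbb R\sum_{l<N}\phi_l^2+\mathcal I_{\{N\}}+\sum_{l<N}\phi_l\,\widetilde{\mathcal I}_{\{N\}} .$$
This space lies in $\sum_{l<N}\mathcal I_{\{l,N\}}$, and
$$\dim\exp(\mathcal T)\le n+(N-1)(n-1)=N(n-1)+1 .$$
For any permutations $\pi_l$, the functions $\pi_l(\omega_N)-\frac{n+1}2$ lie in $\widetilde{\mathcal I}_{\{N\}}$. So $\mathcal T$ contains $-\beta\sum_{l<N}(\omega_l-\pi_l(\omega_N))^2$. As $\beta\to\infty$, the corresponding distributions converge to the uniform distribution on (3.1). $\Box$
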